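# THE PRICE OF A LARGE EFFECTIVE SAMPLE SIZE IN BLOCK LIKELIHOOD INFERENCE

Claude

*Autonomous unpublished manuscript*

*Abstract*: We ask whether one choice of blocks can make block likelihood inference efficient for both the mean and the correlation parameter of a Gaussian random field. Under the AR(1) model, it is shown that any blocking which is asymptotically efficient for the correlation parameter, even at a single value of it, retains in the limit at most 8/9 of the effective sample size in the worst case. This constant is sharp for every number of blocks. We also bound the whole trade-off curve and construct blockings that attain the bound at infinitely many points. In particular, exactly half of the information on serial correlation at independence can be kept at no asymptotic cost to the effective sample size. The limit 8/9 persists on a plane, for blocks of any shape, under a conditional autoregression.

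**1. Introduction**

The effective sample size (ESS) expresses the information on the mean of a correlated dataset as an equivalent number of independent observations. Vallejos and Osorio (2014) formulated it for Gaussian random fields through Fisher information. Acosta et al. (2021) introduced a counterpart, $\mathrm{ESS}_B$, based on Godambe information, for block likelihood inference, where the data are split into blocks that are treated as independent.

Our starting point is the finding of Mukerjee (2021) that $\mathrm{ESS}_B$ improves when each block is spread out. For row-wise (RW) blocking, whose blocks are intervals, he reported worst-case efficiencies between 0.878 and 0.896 under the AR(1) model, even with large blocks. For column-wise (CW) blocking, whose blocks are interlaced arithmetic progressions, the corresponding figures were 0.98 or more.

The same block likelihood is, however, ordinarily used to estimate the correlation parameter too, and CW blocking separates every pair of neighbours. How much information on the correlation must be given up to secure a large $\mathrm{ESS}_B$? In particular, can some cleverer blocking serve the correlation as well as RW blocking does and yet escape its plateau near 0.88?

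The closest earlier studies concern specific blockings. Caragea and Smith (2007) obtained asymptotic efficiencies for the AR(1) parameter with contiguous blocks, and Alegría (2024) examined the effect of block size numerically. Ver Hoef et al. (2023) compared compact, random and mixed partitions by simulation, allowing different partitions for covariance and regression parameters. Stein et al. (2004) noted the value of mixing near and distant points in a related likelihood approximation. We know of no earlier bound linking the two efficiencies over all blockings.

After the preliminaries in Section 2, we show in Section 3 that the plateau cannot be lifted above 8/9. Section 4 treats the trade-off curve and the blockings that attain it. A two-dimensional model is taken up in Section 5, and Section 6 indicates what remains open. The two longer proofs appear in the appendix.

**2. Preliminaries**

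Let $X=(X_1,\ldots,X_n)^T$ be normal with mean $\mu 1$ and covariance matrix $\sigma^2R$. Here $1$ is a vector of ones and $R=(r_{ij})$ is a positive definite correlation matrix depending on a scalar $\rho$. Write $Q=R^{-1}$. A blocking is a partition $B=\{B_1,\ldots,B_m\}$ of $\{1,\ldots,n\}$. Throughout, $m\ge2$, and block sizes are arbitrary unless stated otherwise.

For a nonempty set $A$ of points, let $e_A$ be the $n\times1$ vector which equals $R_{AA}^{-1}1$ on $A$ and zero elsewhere. With $e=Q1$ and $w=\sum_u e_{B_u}$, the two effective sample sizes and the efficiency for the mean are

$$E=\mathrm{ESS}=1^Te,\qquad \mathrm{ESS}_B=\frac{(1^Tw)^2}{w^TRw},\qquad \mathrm{Eff}^{\mu}=\frac{\mathrm{ESS}_B}{\mathrm{ESS}}.$$

As in Mukerjee (2021), a blocking is judged by its worst case. We write $\mathrm{minEff}^{\mu}$ for the infimum of $\mathrm{Eff}^\mu$ over the whole parameter range, rather than over a grid. Put $z=w-e$, $Z=1^Tz$ and $a=Z/E$. Since $Re=1$,

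$$\frac1{\mathrm{Eff}^{\mu}}-1=\frac{z^TRz/E-a^2}{(1+a)^2}.\tag{1}$$

Turning to $\rho$, treat $\mu$ and $\eta=\log\sigma^2$ as unknown. Let $S_\rho,S_\eta$ be the full likelihood scores and $U_\rho,U_\eta$ the block likelihood scores. Define

$$S=S_\rho-\beta S_\eta,\qquad U=U_\rho-\beta_BU_\eta,$$

where $\beta=2\,\mathrm{cov}(S_\rho,S_\eta)/n$ and $\beta_B=2\,\mathrm{cov}(U_\rho,S_\eta)/n$. The covariance matrix of the block scores with the full scores is the sum of the Fisher information matrices of the blocks. It is thus symmetric, has $(\eta,\eta)$ element $n/2$, and has no cross terms with $\mu$. Hence the ratio of the $(\rho,\rho)$ elements of the inverse Fisher and inverse Godambe matrices is

$$\mathrm{Eff}^{\mathrm{cor}}(\rho)=\mathrm{corr}^2(U,S),$$

which is read as zero if $U=0$. Neither efficiency depends on $\mu$ or $\sigma$, so we evaluate them at $\mu=0$, $\sigma=1$.

Call distinct points $i,j$ *neighbours* if $Q_{ij}\ne0$. A *cut* is a pair of neighbours lying in different blocks. Let $c$ be the number of cuts, $q$ the proportion of pairs of neighbours that are cuts, and $\Gamma$ the set of points belonging to some cut.

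**Proposition 1.** *Suppose $Q$ has nonpositive off-diagonal elements, $e\ge0$, and any two neighbours have correlation $r$. Then*

(a) *$z\ge0$, $z$ vanishes outside $\Gamma$, and $Z\le2\sum_{\mathrm{cuts}}|Q_{ij}|$;*

(b) *$\mathrm{Eff}^\mu\le(1+a)^2/\{1+(2+r)a\}$;*

(c) *$\mathrm{Eff}^\mu\ge8/9$ if $m=2$.*

*Proof.* Let $A$ be a block and $C$ its complement. A positive definite matrix with nonpositive off-diagonal elements has a nonnegative inverse (Berman and Plemmons, 1994, Chapter 6). Therefore

$$W=R_{CA}R_{AA}^{-1}=-Q_{CC}^{-1}Q_{CA}\ge0.$$

Moreover, $W1=1-Q_{CC}^{-1}e|_C$, so both $W1$ and $Q_{CC}^{-1}e|_C$ have elements in $[0,1]$. From $Re=1$,

$$z|_A=W^Te|_C=-Q_{AC}Q_{CC}^{-1}e|_C,$$

and (a) follows.

Next, $Re_A$ equals $1$ on $A$ and $W1$ on $C$. Because $R_{CA}=WR_{AA}$, we have $(W1)_i\ge r_{ij}$ for $i\in C$, $j\in A$. Thus $(Rz)_i$, which is the sum of $(Re_{B_u})_i$ over the blocks not containing $i$, is at least $r$ on $\Gamma$. By (a), $z^TRz\ge rZ$, and (1) yields (b).

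If $m=2$, then that sum has one term, which is at most 1. So $z^TRz\le Z$, and (1) is at most $a(1-a)/(1+a)^2\le1/8$. □

The last inequality is the one behind the Kantorovich bound for eigenvalue ratio two.

Sections 3 and 4 concern the AR(1) model $r_{ij}=\rho^{|i-j|}$, $0\le\rho<1$. Here the neighbours are the pairs $\{i,i+1\}$, a convention that we retain at $\rho=0$, and $q=c/(n-1)$. The cuts divide $1,\ldots,n$ into $c+1$ intervals, called *runs*. Write

$$\rho=\exp(-2\theta),\qquad t_x=\frac{1-\rho^x}{1+\rho^x}=\tanh(x\theta),\qquad t=t_1,$$

with $t_0=0$ and $t_\infty=1$. Note that $t_x$ is concave and subadditive in $x$.

**Proposition 2.** *Under the AR(1) model, let $i\in A$ be at distances $\ell$ and $\ell'$ from the preceding and succeeding points of $A$, a distance being infinite if there is no such point. Then $(e_A)_i=(t_\ell+t_{\ell'})/2$. Consequently, $1^Te_A=1+\sum t_\ell$, the sum being over the gaps $\ell$ between successive points of $A$, and $E=1+(n-1)t$.*

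*Proof.* In the proposed vector, a gap of length $\ell$ places weight $t_\ell/2$ at each of its endpoints. Fix $j\in A$ and premultiply the vector by $R$. A gap from $i\ge j$ to $i'\le\infty$ contributes $(\rho^{i-j}-\rho^{i'-j})/2$ to the $j$th element. These contributions telescope to $1/2$, as do those from the left of $j$. □

These weights are known from the theory of magnitude of metric spaces (Leinster and Willerton, 2013). The telescoping also applies to periodic sets of integers, which will be needed in the appendix.

**3. The conflict between the mean and the correlation**

*3.1. Efficiency for the correlation*

The loss of information on $\rho$ is governed by the proportion of cuts.

**Proposition 3.** *Under the AR(1) model, $\mathrm{Eff}^{\mathrm{cor}}(0)=1-q$. For each $\rho\in[0,1)$ there is a constant $C(\rho)$, free of $n$ and the blocking, such that*

$$\frac{1-\rho^2}{1+5\rho^2+\rho^4}\,q\ \le\ 1-\mathrm{Eff}^{\mathrm{cor}}(\rho)\ \le\ C(\rho)\,q.$$

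*Proof.* At $\rho=0$, $S=\sum X_iX_{i+1}$, and $U$ is the same sum with the cuts omitted. This gives the first assertion.

In general, put $\kappa=\rho/(1-\rho^2)=-Q_{i,i+1}$, with derivative $\kappa'$. The Markov factorization of the likelihood gives $\mathrm{var}(S_\rho)=(n-1)\kappa'$ and $\mathrm{cov}(S_\rho,S_\eta)=-(n-1)\kappa$. The coefficients of $X_iX_{i+1}$ in $S_\rho$ and $S_\eta$ are $\kappa'$ and $-\kappa$. Hence its coefficient in $S$ is

$$J=\kappa'-2\kappa^2(n-1)/n\ \ge\ 1/(1-\rho^2),$$

and $\mathrm{var}(S)=(n-1)J$.

Let $Y=QX$ and $T=\sum_{\mathrm{cuts}}Y_iY_{i+1}$. Since $\mathrm{cov}(X,Y)$ is the identity matrix, the covariance of $Y_iY_{i+1}$ with a quadratic form in $X$ is the coefficient of $X_iX_{i+1}$ in that form. Thus $\mathrm{cov}(T,U)=0$ and $\mathrm{cov}(T,S)=cJ$. Also, $Y$ has the tridiagonal covariance matrix $Q$, whose diagonal elements are at most $\nu=(1+\rho^2)/(1-\rho^2)$. So $\mathrm{var}(T)\le c(\nu^2+3\kappa^2)$. By Bessel's inequality,

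$$1-\mathrm{Eff}^{\mathrm{cor}}\ge\mathrm{corr}^2(T,S)\ge qJ/(\nu^2+3\kappa^2),$$

which gives the lower bound.

For the upper bound, let $D$ be the block diagonal matrix of the $R_{B_uB_u}^{-1}$, minus $Q$. The identity $R_{AA}^{-1}=Q_{AA}-Q_{AC}Q_{CC}^{-1}Q_{CA}$ shows that $D$ vanishes outside $\Gamma\times\Gamma$. So $D$ and its derivative $D'$ have rank at most $2c$. Their spectral norms are bounded in terms of those of $Q$ and $R'$, which, like that of $R$, are bounded in $n$ for fixed $\rho$.

Now $U_\eta-S_\eta$ and $U_\rho-S_\rho$ are the centred versions of $X^TDX/2$ and $-X^TD'X/2$, and so have variances $O(c)$. It follows that $\beta_B-\beta=O\{(c/n)^{1/2}\}$ and $\mathrm{var}(U-S)=O(c)$. Finally,

$$1-\mathrm{Eff}^{\mathrm{cor}}\le\mathrm{var}(U-S)/\mathrm{var}(S)=O(q).\qquad\square$$

Thus $\mathrm{Eff}^{\mathrm{cor}}\to1$ at one value of $\rho$ if and only if $q\to0$, and it then does so at every fixed $\rho$. For CW blocking, $q=1$ and $\mathrm{Eff}^{\mathrm{cor}}(0)=0$.

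*3.2. A bound for every blocking*

**Theorem 1.** *Under the AR(1) model, for every $n$ and every blocking,*

$$\mathrm{minEff}^{\mu}\le\frac89\cdot\frac{1+6q}{1+5q}.$$

*Hence, if a sequence of blockings has $\mathrm{Eff}^{\mathrm{cor}}(\rho_0)\to1$ for some $\rho_0\in[0,1)$, then $\limsup\mathrm{minEff}^\mu\le8/9$.*

*Proof.* By Proposition 2, $a$ is continuous in $\rho$, vanishes at $\rho=0$, and tends to $m-1\ge1$ as $\rho\to1$. Choose $\rho$ such that $a=1/3$.

Again by Proposition 2, $z$ arises only from the cuts, each of which contributes at most $(1-t)/2$ at either of its points. Therefore

$$\frac13=\frac ZE\le\frac{c(1-t)}{(n-1)t}=\frac{2q\rho}{1-\rho},$$

that is, $\rho\ge1/(1+6q)$. Proposition 1(b), with $r=\rho$, gives $\mathrm{Eff}^\mu\le16/\{3(5+\rho)\}$, and the bound follows. The last assertion is now immediate from Proposition 3. □

**Remark 1.** Considering $q\ge1/15$ and $q\le1/15$ separately, one finds that no blocking, for any $n$, has both $\mathrm{Eff}^{\mathrm{cor}}(0)$ and $\mathrm{minEff}^\mu$ above $14/15$.

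**Remark 2.** The obstruction concerns the worst case. If $q\to0$, then $\mathrm{Eff}^\mu\to1$ at each fixed $\rho$ by (1), because $z^TRz=O(c)$. Thus reducing the cuts moves the loss towards $\rho=1$ without removing it. Nor is the loss confined to nearly uninformative data: at the $\rho$ chosen in the proof, $\mathrm{ESS}=\tfrac34\,1^Tw\ge3m/4$.

**4. The trade-off curve**

*4.1. An upper bound*

For real $k\ge1$ and $0<\rho<1$, let

$$f_k=t_{k+1}-t,\qquad g_k=t_{k-1}+t,\qquad a_k=\frac{f_k}{kt},\qquad\gamma_k=\frac{g_k}{kt}.$$

For $k\ge2$, define

$$L_k(\rho)=\Big(\frac{a_k}{1+a_k}\Big)^2\Big(\frac1{\gamma_k}-1\Big),\qquad F(k)=\frac1{1+\sup_\rho L_k(\rho)}.\tag{2}$$

As $\gamma_2=1$ and $\gamma_k<1$ for $k>2$, we have $F(2)=1$ and $F(k)<1$ for $k>2$. Since $a_k\le\gamma_k$, also $L_k\le1/8$ and $F(k)\ge8/9$. If $k\to\infty$ with $k\theta$ held at the positive root of $x\coth x=3$, then $a_k,\gamma_k\to1/3$. Hence $F(k)\to8/9$.

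**Theorem 2.** *Under the AR(1) model, let $k\ge2$ be real. Any sequence of blockings with $n\to\infty$ and $\liminf\mathrm{Eff}^{\mathrm{cor}}(0)\ge1-1/k$ satisfies*

$$\limsup\mathrm{minEff}^{\mu}\le F(k).$$

The proof, given in the appendix, requires no regularity of the blocks or the runs.

*4.2. Staggered blockings*

Let $k\ge2$, $h$ and $p$ be positive integers with $h$ odd, and let $n=mkhp$. We define the *staggered blocking* $\mathrm{ST}(k,h)$ in three steps.

(i) Divide the integers into the intervals $I_l=\{lk+1,\ldots,lk+k\}$.

(ii) For each integer $j$, form the $j$th *segment* $I_{jh}\cup I_{jh+2}\cup\cdots\cup I_{jh+2h-2}$.

(iii) Assign the $j$th segment to block $j$ modulo $m$, and restrict to $\{1,\ldots,n\}$.

Because $h$ is odd, the even segments partition the even intervals and the odd segments partition the odd ones. Adjacent intervals belong to consecutive segments, so the runs are precisely the $I_l$. Each block has period $mkh$ and size $khp$. By Proposition 3,

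$$\mathrm{Eff}^{\mathrm{cor}}(0)=1-\frac{n/k-1}{n-1}\ge1-\frac1k.$$

For example, if $m=h=3$, then successive runs go to the blocks

$$A\ \ C\ \ A\ \ B\ \ A\ \ B\ \ C\ \ B\ \ C,$$

and the pattern repeats. Locally two blocks alternate, and they are replaced one at a time. The case $h=1$ is CW blocking applied to runs of length $k$ instead of single points.

Let $F^\circ(k)$ be defined as in (2), but with $f_k$ replaced by $1-t$. The next result is also proved in the appendix.

**Theorem 3.** *Under the AR(1) model, consider $\mathrm{ST}(k,h)$ with $p\to\infty$. In (b)–(d), $m\ge2$ may vary arbitrarily with $n$.*

(a) *If $k\ge2$ is fixed and $m=2$, then $\mathrm{minEff}^\mu\to F(k)$.*

(b) *If $k\ge2$ is fixed and $h=1$, then $\liminf\mathrm{minEff}^\mu\ge F^\circ(k)$, where $F^\circ(2)=1$.*

(c) *If $k\ge8$ is fixed and $h\to\infty$, then $\mathrm{minEff}^\mu\to F(k)$.*

(d) *If $k,h\to\infty$, then $\mathrm{minEff}^\mu\to8/9$ and $\mathrm{Eff}^{\mathrm{cor}}(\rho)\to1$ for each fixed $\rho$.*

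Table 1. *The trade-off curve, evaluated numerically from* (2)

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 20 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $1-1/k$ | 0.500 | 0.667 | 0.750 | 0.800 | 0.833 | 0.857 | 0.875 | 0.900 | 0.950 | 0.990 | 1 |
| $F(k)$ | 1 | 0.990 | 0.981 | 0.972 | 0.965 | 0.959 | 0.954 | 0.945 | 0.923 | 0.897 | 8/9 |

The main consequences are as follows.

(a) The constant 8/9 in Theorem 1 is sharp for any number of blocks, even when they must have equal size. The plateau observed for RW blocking is thus close to the best attainable by any blocking that is asymptotically efficient for $\rho$.

(b) The largest limiting value of $\mathrm{Eff}^{\mathrm{cor}}(0)$ compatible with $\mathrm{minEff}^\mu\to1$ is exactly $1/2$. It is attained by dealing out consecutive pairs of points to the blocks in turn. This small change to CW blocking raises $\mathrm{Eff}^{\mathrm{cor}}(0)$ from 0 to $1/2$. It works because, end effects apart, all points receive equal weight, as in Proposition 2 of Mukerjee (2021) on blocks of size two.

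(c) For $k=3,\ldots,7$, $F^\circ(k)$ equals 0.989, 0.978, 0.969, 0.962 and 0.956. So where Theorem 3(c) does not apply, $\mathrm{ST}(k,1)$ still comes within 0.004 of the optimum.

**5. A two-dimensional correlation model**

Consider the first-order conditional autoregression (Besag, 1974) on an $N\times N$ torus, with $n=N^2$ and $N\ge3$. Let $\Delta$ be the matrix with 4 on the diagonal, $-1$ for lattice neighbours and zeros elsewhere. The model is

$$Q=\tau(\varepsilon I+\Delta),\qquad\varepsilon>0,$$

where $\tau$ is the common diagonal element of $(\varepsilon I+\Delta)^{-1}$. Now $\varepsilon$ plays the role of $\rho$, and $q=c/(2n)$.

**Theorem 4.** *Under this model, let $N\to\infty$, and suppose a sequence of blockings has $\mathrm{Eff}^{\mathrm{cor}}(\varepsilon_0)\to1$ for some $\varepsilon_0>0$. Then $\limsup\mathrm{minEff}^\mu\le8/9$, and this constant is sharp.*

*Proof.* First fix $\varepsilon=\varepsilon_0$. The eigenvalues of $\varepsilon I+\Delta$ lie in $[\varepsilon,\varepsilon+8]$. So $\tau$, $1/\tau$ and the spectral norms of $R$, $Q$ and $R'$ are bounded in $N$. Since $Q'=\tau I+(\tau'/\tau)Q$ and $S$ is uncorrelated with $S_\eta$, we get

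$$S=\tau X^T(Q-I)X/2.$$

Its variance is of exact order $n$, and its coefficient of $X_iX_j$ is $-\tau^2$ for neighbours $i,j$. With $Y=QX$, the sum $T=\sum_{\mathrm{cuts}}Y_iY_j$ has variance at most $\|Q\|^2c$. Both parts of the proof of Proposition 3 therefore apply, and $1-\mathrm{Eff}^{\mathrm{cor}}(\varepsilon_0)$ lies between positive constant multiples of $q$. Hence $q\to0$.

Now let $\varepsilon$ vary. We have $e=\tau\varepsilon1$, so Proposition 1(a) gives $a\le4q/\varepsilon$. As $\varepsilon\to0$ for fixed $N$, $E=n\tau\varepsilon\to1$, whereas $1^Te_{B_u}\ge1$ for each $u$. By continuity, $a=1/3$ at some $\varepsilon\le12q$.

At this $\varepsilon$, let $r$ be the correlation of neighbours. The diagonal of $QR=I$ gives $\tau(\varepsilon+4-4r)=1$, so $1-r\le1/(4\tau)$. Also, $\tau=\sum_{l\ge0}(\varepsilon+4)^{-l-1}n_l$, where $n_l$ counts the closed walks of length $l$ from a given point. There are at least as many of these on the torus as on the infinite lattice. Hence

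$$\tau\ge\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac{d\omega}{\varepsilon+4-2\cos\omega_1-2\cos\omega_2}\ge\frac1{4\pi}\log\Big(1+\frac{\pi^2}{\varepsilon}\Big).$$

Thus $r\to1$, and Proposition 1(b) gives $\mathrm{Eff}^\mu\le16/\{3(5+r)\}\to8/9$.

For sharpness, divide the torus into two bands. Then $q=1/N$, so $\mathrm{Eff}^{\mathrm{cor}}(\varepsilon_0)\to1$, while $\mathrm{minEff}^\mu\ge8/9$ by Proposition 1(c). □

**6. Concluding Remarks**

In the models studied here, no single blocking is asymptotically efficient for the correlation and also, uniformly, for the mean. This gives a theoretical reason for using separate partitions for the two purposes, as Ver Hoef et al. (2023) allow. When one block likelihood has to serve both, Theorems 2 and 3 quantify the compromise.

Some questions remain. We have not determined the exact optimum for non-integral $k$, or for $3\le k\le7$ when $m\ge3$ is prescribed. The curve $F$ refers to information on $\rho$ at independence. It remains an upper bound if the worst case of $\mathrm{Eff}^{\mathrm{cor}}$ is used instead, but need not then be attained. It would also be of interest to find the analogue of 8/9 for smoother Matérn models, where the positivity used in Proposition 1 fails.

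**Appendix**

Write $s=2t/(1-t^2)$, which increases with $\theta$. By the addition formula for $\tanh$,

$$f_K=\frac{t_K(1-t^2)}{1+t\,t_K},\qquad g_K=\frac{t_K(1-t^2)}{1-t\,t_K},\qquad f_K=\frac{g_K}{1+sg_K}.\tag{A.1}$$

This holds also for $K=\infty$, with $f_\infty=1-t$ and $g_\infty=1+t$.

Given $k>2$ and $\bar\theta>0$, let $\bar t,\bar s,\bar g,\bar a,\bar\gamma$ denote the values of $t,s,g_k,a_k,\gamma_k$ at $\bar\theta$. The following lemma compares runs of arbitrary lengths with runs of a common length $k$.

**Lemma A.1.** *Let $0<\theta\le\bar\theta$, and let $K_0,\ldots,K_c$ be positive integers. If $\sum g_{K_j}\ge\bar\gamma\,t\sum K_j$ at $\theta$, then $\sum f_{K_j}\ge\bar a\,t\sum K_j$ at $\theta$.*

*Proof.* For $0<x<1+t$, put $\psi(t,x)=1$ if $x\le2t$, and otherwise

$$\psi(t,x)=\frac tx\Big\{1+\frac{\operatorname{artanh}(x-t)}{\operatorname{artanh}t}\Big\}.$$

Then $\psi(t,g_K)=Kt/g_K$ for $K=1$ and for all real $K\ge2$. For $x>2t$, writing $y=x-t$,

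$$\psi(t,x)-1=\frac{t}{\operatorname{artanh}t}\cdot\frac yx\cdot\sum_{l\ge1}\frac{y^{2l}-t^{2l}}{2l+1}.$$

For fixed $x$, the three factors are positive and decreasing in $t$. So $\psi$ is nonincreasing in $t$. For fixed $t$, each $y(y^{2l}-t^{2l})/(y+t)$ is a polynomial in $y-t$ with nonnegative coefficients and no constant term. So $\psi$ is convex in $x$ on $(0,1+t)$, and strictly increasing for $x\ge2t$.

Let $\pi_j=g_{K_j}/\sum_ig_{K_i}$ and $x^*=\sum\pi_jg_{K_j}$. By Jensen's inequality,

$$\psi(t,x^*)\le\frac{t\sum K_j}{\sum g_{K_j}}\le\frac1{\bar\gamma}=\psi(\bar t,\bar g).$$

Now $\bar g>2\bar t\ge2t$. So $x^*>\bar g$ would give $\psi(t,x^*)>\psi(t,\bar g)\ge\psi(\bar t,\bar g)$, a contradiction. Hence $x^*\le\bar g$. By (A.1) and Jensen's inequality again,

$$\frac{\sum f_{K_j}}{\sum g_{K_j}}=\sum\frac{\pi_j}{1+sg_{K_j}}\ge\frac1{1+sx^*}\ge\frac1{1+\bar s\bar g}=\frac{\bar a}{\bar\gamma},$$

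and the lemma follows. □

*Proof of Theorem* 2.

As $F(2)=1$, let $k>2$. Put $\gamma=1^Te_\Gamma/E$. Since $z$ vanishes outside $\Gamma$, we have $Z=z^TRe_\Gamma$. The Cauchy–Schwarz inequality then gives $Z^2\le(z^TRz)\gamma E$. Hence, by (1),

$$\frac1{\mathrm{Eff}^\mu}-1\ge\Big(\frac a{1+a}\Big)^2\Big(\frac1\gamma-1\Big).\tag{A.2}$$

Let $K_0,\ldots,K_c$ be the run lengths. A point adjacent to the $j$th run, but outside it, has in that direction a gap of at least $K_j+1$ within its own block. This gap is infinite if $j=0$ or $c$. Proposition 2 therefore yields

$$aE\ge f_\infty+\sum_{j=1}^{c-1}f_{K_j},\qquad\gamma E=g_\infty+\sum_{j=1}^{c-1}g_{K_j}.$$

Using (A.1), $f_K\le1$ and $g_K\le g_\infty\le2$, we obtain

$$a\ge\frac\gamma{1+2s},\qquad aE\ge\sum_{j=0}^cf_{K_j}-2,\qquad\Big|\gamma E-\sum_{j=0}^cg_{K_j}\Big|\le2.\tag{A.3}$$

Note also that $nt\le E\le nt+1$.

Fix $\bar\theta>0$. By Proposition 3, the mean run length $\bar K=n/(c+1)$ has $\liminf\bar K\ge k$. As $g_x$ is concave in $x\ge1$,

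$$\sum_{j=0}^c g_{K_j}/(nt)\le\gamma_{\bar K}.$$

Moreover, $\gamma_x=1/\psi(t,g_x)$ is continuous and nonincreasing in $x\ge2$. So (A.3) gives $\limsup\gamma\le\bar\gamma<1$ at $\theta=\bar\theta$.

On the other hand, for each $n$, $\gamma\to1$ as $\theta\to0$. Given $\gamma'\in(\bar\gamma,1)$, for all large $n$ there is hence a $\theta_n<\bar\theta$ at which $\gamma=\gamma'$.

We claim that $\liminf a\ge\bar a$ along $\theta_n$. It suffices to consider subsequences on which $\theta_n$ converges. If the limit is zero, then $s\to0$, and (A.3) gives $\liminf a\ge\gamma'>\bar a$. If it is positive, then $nt\to\infty$, so $\sum g_{K_j}/(nt)\to\gamma'>\bar\gamma$. Lemma A.1 and (A.3) then give $\liminf a\ge\bar a$. This proves the claim.

By (A.2),

$$\liminf\frac1{\mathrm{minEff}^\mu}\ge1+\Big(\frac{\bar a}{1+\bar a}\Big)^2\Big(\frac1{\gamma'}-1\Big).$$

Let $\gamma'$ decrease to $\bar\gamma$, and take the supremum over $\bar\theta$. □

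*Proof of Theorem* 3.

The upper bounds, and the assertion on $\mathrm{Eff}^{\mathrm{cor}}$, follow from Theorems 1 and 2 and Proposition 3. It remains to bound $\mathrm{Eff}^\mu$ from below along an arbitrary sequence $\theta=\theta_n$, and we may pass to subsequences. Put $H=kh$ and $P=mH$, so that $n=pP$.

(i) *The case $P\theta\to0$.* By the Cauchy–Schwarz inequality, $w^TRw\le m\sum_ue_{B_u}^TRe_{B_u}=m\,1^Tw$. Each block contains $p$ points at spacing $P$. By Proposition 2 and subadditivity,

$$\mathrm{Eff}^\mu\ge\frac{1^Tw}{mE}\ge\frac{1+(p-1)t_P}{1+pP\theta}\to1.$$

Hereafter, suppose that $P\theta$, and hence $t_P$, is bounded away from zero.

(ii) *Removal of end effects.* Let $v$ be the periodic sequence of weights that the formula in Proposition 2 assigns to the staggered blocking of all the integers. Let $y$ be its restriction to $\{1,\ldots,n\}$. Then $w=y+d+d'$, where $d$ places a weight in $[0,1/2]$ at the first point of each block, and $d'$ does so at the last.

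Let $i$ be the first point of $B_u$. The telescoping in Proposition 2 and periodicity give

$$\sum_{j\in B_u,\ j\le P}v_j\rho^{j-i}\ge\frac{1-\rho^P}2\ge\frac{t_P}2.$$

Let $y_1$ agree with $y$ on $\{1,\ldots,P\}$ and vanish elsewhere. As $\rho^{|j-l|}\ge\rho^{j-i}\rho^{|i-l|}$ for $j\ge i$, summation over the blocks shows that $t_PRd\le Ry_1$ elementwise. All the vectors here are nonnegative, and $y$ is a sum of $p$ translates of $y_1$. Hence

$$d^TRd\le\frac{y_1^TRy_1}{t_P^2}\le\frac{y^TRy}{p\,t_P^2}.$$

The same bound holds for $d'$, so $w^TRw\le\{1+o(1)\}y^TRy$.

Extend $R$ to all the integers, where $R1=1/t$. For a periodic sequence $x$, let $\langle x\rangle$ be its average, and put

$$|||x|||^2=t\langle x\cdot Rx\rangle-\langle x\rangle^2,$$

the product being elementwise. This is a seminorm, since its square equals $t\langle\tilde x\cdot R\tilde x\rangle$ with $\tilde x=x-\langle x\rangle$. We have $y^TRy\le n\langle v\cdot Rv\rangle$, $1^Tw\ge n\langle v\rangle$ and $E\le nt+1$, where $nt\ge p\,t_P\to\infty$. Therefore

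$$\frac1{\mathrm{Eff}^\mu}\le\{1+o(1)\}\Big(1+\frac{|||v|||^2}{\langle v\rangle^2}\Big).\tag{A.4}$$

(iii) *Parts* (a) *and* (b). Successive runs of a segment are separated by a gap $k+1$, and successive segments of a block by a gap $\ell=\{(m-2)h+1\}k+1$. Thus

$$v=t+\tfrac12f_k\chi+\tfrac12\delta(\chi_1+\chi_2),\qquad\delta=t_\ell-t_{k+1}\in[0,1-t_{k+1}].$$

Here $\chi$ indicates the endpoints of the runs, while $\chi_1$ and $\chi_2$ indicate the first and last points of the segments. Each of the latter two sets is an arithmetic progression with difference $H$.

By the telescoping in Proposition 2, $R\chi=2/g_k$ on the support of $\chi$, and $R\chi_i=1/t_H$ on that of $\chi_i$. Consequently,

$$|||\chi/2|||^2=\frac{1/\gamma_k-1}{k^2},\qquad|||\chi_i|||^2=\frac{Ht/t_H-1}{H^2},\qquad\langle v\rangle=t(1+a_k)+\frac\delta H.\tag{A.5}$$

If $m=2$, then $\delta=0$ and $|||v|||^2/\langle v\rangle^2=L_k(\rho)$, so (A.4) proves (a). If $h=1$, then $\chi_1+\chi_2=\chi$, and the same expression arises with $f_k$ replaced by $f_k+\delta\le1-t$. As $L_k$ is increasing in $f_k$ for fixed $t$ and $\gamma_k$, (b) follows.

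(iv) *Parts* (c) *and* (d). Let $h\to\infty$, with $k\ge8$ either fixed or varying. Put $x=Ht$, so that $t_H\ge\tanh x$. By (A.5), the triangle inequality and $\delta\le1$,

$$\frac{|||v|||}{\langle v\rangle}\le L_k(\rho)^{1/2}+M^{1/2},\qquad M=\frac{x\coth x-1}{\{(1+a_k)x+1\}^2}.$$

If $k\theta$ is bounded away from zero, then $x\ge h\,t_k\to\infty$ and $M\to0$. So (A.4) gives $\mathrm{Eff}^\mu\ge F(k)-o(1)$.

If $k\theta\to0$, then $a_k,\gamma_k\to1$ and $L_k(\rho)\to0$. In this case we use

$$\frac{x\coth x-1}{(2x+1)^2}\le\frac3{64},\qquad x>0.\tag{A.6}$$

For $x\le3/2$, (A.6) follows from $x\coth x-1\le x^2/3$. For $x\ge3/2$, it follows from

$$x\coth x-1\le x-1+\frac{3}{\exp(3)-1}\le x-\frac56$$

and the identity $3(2x+1)^2-64(x-5/6)=(6x-13)^2/3$. Thus $1/\mathrm{Eff}^\mu\le1+3/64+o(1)$.

Direct substitution gives $L_8(2/3)>0.047>3/64$. Moreover, $F(k)\le F(8)$ for integers $k\ge8$, as is seen by applying Theorem 2, with 8 in place of $k$, to the blockings in (a). So $\mathrm{Eff}^\mu\ge F(k)-o(1)$ in this case too. This proves (c) and, since $F(k)\ge8/9$, also (d). □
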